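# On the Cost of Stretching the Influence Radius in Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Lipschitz continuous Markov Decision Process (MDP), an action that is optimal in a state remains optimal within the *influence radius* of Rachelson and Lagoudakis. It may remain optimal much further away, which suggests working with larger balls. We determine the worst-case cost of doing so. A learner has a simulator of a discounted MDP with $k$ actions, rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$. It is given $N$ balls that cover the state space, each with a radius of at most $\kappa$ times the influence radius of its centre. It is promised that a single action is optimal on each ball, with margin at least $\Delta$ at the centre. For $\kappa=1$, we show that $\mathrm{poly}(N,k,H,1/\Delta)$ simulator calls suffice to find an optimal policy. For fixed $k$ and any fixed $\kappa>1$, we construct deterministic MDPs, Lipschitz for the sup norm in dimension $O(H)$, where $N$ and $1/\Delta$ are polynomial in $H$ and every learner needs $\Omega(k^{H\ln\kappa})$ calls. Our algorithm matches this bound up to polynomial factors, although its running time is exponential in $N$. In this model, the influence radius is thus the exact threshold between polynomial and exponential simulation cost.

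## 1 Introduction

An agent that plans in a large state space can only examine a few states, and must extend what it finds there to all the others. Rachelson and Lagoudakis (2010) gave a rule for this extension. If the $Q$-function is $L_Q$-Lipschitz and one action beats the others by $\Delta(s)$ in state $s$, then no action overtakes it within the distance

$$\rho(s)=\frac{\Delta(s)}{2L_Q}.$$

Their Localized Policy Iteration (LPI) algorithm covers the state space with such balls. They observed many small balls inside large regions of constant action. They also proposed to choose the ratio $\rho(s)/\Delta(s)$ optimistically, and to reduce it only when cross-validation finds a wrong action inside a ball.

We ask how far this idea can go. We grant it the most favourable outcome: the learner receives, for free, a cover by balls on which the optimal action really is constant. Only the action of each ball remains to be found. The difficulty is that evaluating an action at one centre requires good actions in the other balls, and a discounted problem has no last stage from which to start. The classical error bounds for state aggregation handle this circularity for radii of order $(1-\gamma)\rho$. One could therefore expect the largest useful radius to be far below $\rho$. One could also expect it to be far above $\rho$, since the cover represents an optimal policy exactly.

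We prove that the threshold is $\rho$ itself, including the constant $1/2$. We first define the *stretch* $\kappa$ of a cover (Section 2). We then construct Lipschitz MDPs, in a high-dimensional sup-norm space, where a fixed stretch $\kappa>1$ forces $\Omega(k^{H\ln\kappa})$ simulator calls (Section 3). For the converse, we introduce a comparison between two policies that the optimal policy always wins (Section 4). This comparison yields an algorithm whose number of calls is polynomial at $\kappa=1$ and matches the lower bound, up to polynomial factors, beyond it (Section 5). Roughly, each factor $1/\gamma$ on the radii multiplies the cost by the number of actions. We discuss earlier work in Section 6 and the limits of our results in Section 7.

## 2 Markov Decision Processes

### 2.1 Definitions and notations

We consider an MDP $\langle S,A,p,r\rangle$, where $S$ is a Borel subset of a complete separable metric space, $A$ has $k\ge2$ elements, and $r(s,a)\in[0,1]$. Distances are written $\|s-\hat s\|$. The discount factor is $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. The optimal value functions take values in $[0,H]$ and satisfy

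$$Q^*(s,a)=r(s,a)+\gamma\int V^*(s')\,p(ds'|s,a),\qquad V^*(s)=\max_a Q^*(s,a).\tag{1}$$

We write $g(s,a)=V^*(s)-Q^*(s,a)$ for the loss of action $a$, and $a^*(s)$ for an optimal, or *dominating*, action. The *domination value* is $\Delta(s)=\min_{a\ne a^*(s)}g(s,a)$, which is zero in case of a tie.

A *simulator call* takes any pair $(s,a)$ and returns $r(s,a)$ and an independent draw from $p(\cdot|s,a)$. Learners may be adaptive and randomized. Their cost is their number of calls. The notation $\tilde O$ hides logarithmic factors in $N$, $k$, $H$ and the accuracy and confidence parameters.

### 2.2 Influence radius and stretch of a cover

Given a metric on $A$, the MDP is $(L_p,L_r)$-Lipschitz continuous, or $(L_p,L_r)$-LC, if $r$ is $L_r$-Lipschitz and $p$ is $L_p$-Lipschitz for the Kantorovich distance, both with respect to $\|s-\hat s\|+\|a-\hat a\|$. For deterministic transitions, the Kantorovich distance is the distance between successor states.

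If $\gamma L_p<1$, then each $Q^*(\cdot,a)$ is Lipschitz with constant

$$L_Q=\frac{L_r}{1-\gamma L_p},\tag{2}$$

because value iteration preserves this constant (see Hinderer 2005). LPI uses the same constant for discrete actions. Our lower bound concerns $(1,1)$-LC MDPs, for which $L_Q=H$. Our upper bounds only assume that each $Q^*(\cdot,a)$ has a known Lipschitz constant $L_Q$. In both cases the influence radius is $\rho(s)=\Delta(s)/(2L_Q)$.

A *cover* is a family of closed balls $B_i=B(c_i,R_i)$, $1\le i\le N$, with distinct centres and union $S$.

- It is *valid* if $a^*(c_i)$ is optimal in every state of $B_i$, for all $i$.
- It has *stretch at most* $\kappa$ if $R_i\le\kappa\,\rho(c_i)$ for all $i$.

Theorem 2 of Rachelson and Lagoudakis, applied to $Q^*$, says that a cover of stretch at most $1$ is valid. For larger stretch, validity is an additional promise.

We assign each state to a ball containing it: $i(c_j)=j$ for centres, and $i(s)=\min\{j:s\in B_j\}$ for other states. A *ball policy* is a deterministic policy that depends on $s$ only through $i(s)$. There are $k^N$ of them. We write $\pi^\circ$ for the ball policy with $\pi^\circ(c_i)=a^*(c_i)$. It is optimal when the cover is valid.

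## 3 Beyond the Influence Radius

Our construction hides a word $\theta\in A^{\mathbb Z_m}$, which the optimal policy plays cyclically. Hiding a word is easy. The difficulty is to do so with a valid cover of stretch close to $1$. We place states with and without a past mistake at opposite ends of a ball, and we make their rewards differ at almost the largest permitted slope throughout the horizon. The centre of that ball must in turn have a domination value that is large and hidden.

Fix $m\ge1$ and let

$$K=\lceil 2H(m+H)\rceil,\qquad \lambda=1-1/K,\qquad D=K+1 .$$

**States.** A state is a triple $s=(j,y,w)$. It consists of a phase $j\in\mathbb Z_m$, a table $w\in[0,1]^{\mathbb Z_m\times A}$, and a real level $y$ such that

$$-K+\|w\|_\infty\le y\le0 .$$

We identify $s$ with the vector formed by the $m$ indicators of the phase and the coordinates

$$x_0=1+\frac yD,\qquad x_{l,b}=1+\frac{y-2w(l,b)}D\quad\text{for }(l,b)\in\mathbb Z_m\times A .$$

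Then $S$ is a union of $m$ convex polytopes in $[0,1]^{m(k+1)+1}$, which we equip with the sup norm. States with different phases are at distance $1$. Distinct actions are also at distance $1$.

**Transitions.** Action $a$ leads from $(j,y,w)$ to $(j+1,\lambda y,w')$, where $w'(j,a)=1$ and every other entry is multiplied by $\lambda$. The successor belongs to $S$, since $\lambda y\ge-\lambda K=-K+1$. The table is thus a fading record of the actions played in each phase.

**Rewards.** Define

$$u_\theta(w)=\max_{l}\max_{b\ne\theta_l}w(l,b),\qquad v(w)=\min_l\max_b w(l,b),$$

and let $M_\theta$ be the MDP with reward

$$r_\theta(s,a)=1+\frac{y-2\min\{u_\theta(w),v(w)\}}D .$$

Here $u_\theta$ penalizes the most recent mistake, and the cap $v$ will conceal it. We need three lemmas. The first checks that the model is smooth.

**Lemma 1** (Lipschitz continuity of the construction)**.** *Each $M_\theta$ is $(1,1)$-LC and has rewards in $[0,1]$.*

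*Proof.* In coordinates,

$$r_\theta(s,a)=\max\Big\{\min_l\min_{b\ne\theta_l}x_{l,b},\ \max_l\min_b x_{l,b}\Big\},$$

which lies in $[0,1]$ and is $1$-Lipschitz for the sup norm.

Consider two state-action pairs. If their phases or actions differ, their distance is at least $1$, which bounds the diameter of $S$. Otherwise their successors have the same phase. The transition maps $y$ to $\lambda y$. It maps $y-2w(l,b)$ to $\lambda y-2$ if $(l,b)=(j,a)$, and to $\lambda(y-2w(l,b))$ otherwise. The distance between the successors is therefore at most $\lambda$ times the distance between the states. □

The second lemma identifies the dominating action. Let

$$\Delta_0=\frac{2\gamma^m\lambda^{m-1}}{D(1-\gamma\lambda)} .$$

**Lemma 2** (Domination values)**.** *In $M_\theta$, the unique optimal action in $s=(j,y,w)$ is $\theta_j$. Every other action $a$ has $g(s,a)\ge\Delta_0/K$, and $g(s,a)=\Delta_0$ if $w=0$.*

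*Proof.* Follow any action sequence from $s$. Write $j_t,y_t,u_t,v_t$ for the phase, the level and the values of $u_\theta$ and $v$ after $t$ steps.

Each step sets the maximum of the current row of the table to $1$ and multiplies the other row maxima by $\lambda$, whatever the action. Hence $j_t$, $y_t$ and $v_t$ do not depend on the actions. For $t\ge m$, the row maxima are $1,\lambda,\dots,\lambda^{m-1}$, so $v_t=\lambda^{m-1}$. If $w=0$ and $t<m$, some row is still zero, so $v_t=0$.

Next, $u_{t+1}=\lambda u_t$ if the action at time $t$ is $\theta_{j_t}$, and $u_{t+1}=1$ otherwise. From any state, following $\theta$ thus minimizes all the $u_t$ at once and is optimal. For $a\ne\theta_j$ we obtain

$$g(s,a)=\frac2D\sum_{t\ge1}\gamma^t\Big[\min\{\lambda^{t-1},v_t\}-\min\{\lambda^tu_0,v_t\}\Big].$$

Every bracket is nonnegative, and for $t\ge m$ it equals $\lambda^{t-1}(1-\lambda u_0)$. Therefore $g(s,a)\ge(1-\lambda u_0)\Delta_0\ge\Delta_0/K$. If $w=0$, then $u_0=0$ and the terms with $t<m$ vanish, so $g(s,a)=\Delta_0$. □

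The third lemma explains the role of the level. Up to the scale $1/D$, every table at level $y$ is within distance $1$ of the *blank* table at level $y-1$. The successors of that centre need centres of their own, one level lower. The slow drift of $y$ towards $0$ stops this descent at level $-K$.

**Lemma 3** (A cover of small stretch)**.** *There is a cover by $O(mH^2(m+H))$ balls, independent of $\theta$ and centred on states with $w=0$, which is valid and has stretch at most $\gamma^{-(m+1)}$ in every $M_\theta$. Moreover, $\Delta_0\ge\gamma^{m+1}/(2(m+H))$.*

*Proof.* Let $J=\lceil H\rceil$. Take the $m(KJ+1)$ centres $(j,-n/J,0)$, for $j\in\mathbb Z_m$ and integers $0\le n\le KJ$, with the common radius

$$R=\frac1D\Big(1+\frac1{2J}\Big).$$

Given $s=(j,y,w)$, put $z=\|w\|_\infty$. Then $y-z\in[-K,0]$. Since $|z-2w(l,b)|\le z$ for all $(l,b)$, the distance from $s$ to $(j,y-z,0)$ is $z/D\le1/D$. The latter state is within $1/(2JD)$ of a centre, so the balls cover $S$. As $R<1$, each ball lies in a single phase, and the cover is valid by Lemma 2.

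Every centre has influence radius $\rho=\Delta_0/(2H)$. We have $H(1-\gamma\lambda)=1+\gamma H/K$. Since $K\ge m$, we also have $\lambda^{-(m-1)}\le e^{(m-1)/(K-1)}\le e^{m/K}$. Hence

$$\begin{aligned}\frac R\rho&=\gamma^{-m}\Big(1+\frac1{2J}\Big)\lambda^{-(m-1)}\Big(1+\frac{\gamma H}K\Big)\\&\le\gamma^{-m}\exp\Big(\frac1{2H}+\frac{m+H}K\Big)\le\gamma^{-m}e^{1/H}\le\gamma^{-(m+1)} .\end{aligned}$$

Finally, $\Delta_0=2H\rho\ge2H\gamma^{m+1}/D$ and $D\le2H(m+H)+2\le4H(m+H)$. □

We can now state the lower bound. The learner may know the whole family, the transitions and the cover. Only $\theta$ is unknown.

**Theorem 1** (Cost of stretched balls)**.** *Let $k\ge2$, $m\ge1$ and $\gamma\in(0,1)$. The deterministic $(1,1)$-LC MDPs $M_\theta$ share a valid cover of stretch at most $\gamma^{-(m+1)}$ by $O(mH^2(m+H))$ balls. Fix any centre $c$ and any learner that makes at most $q$ calls and returns a possibly stochastic policy $\hat\pi$. If $\theta$ is uniformly distributed, then*

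$$\Pr\Big(V^{\hat\pi}(c)>V^*(c)-\frac{\Delta_0}2\Big)\le\frac1k+\frac q{k^m}.$$

*In particular, success with probability $3/4$ in every $M_\theta$ requires $q\ge k^m/4$.*

*Proof.* The first claim follows from Lemmas 1 and 3. The idea behind the second is that one call, wherever it is made, tests at most one word.

Say that a table $w$ *exposes* $\theta$ if $u_\theta(w)<v(w)$. In that case, in each row $l$, every entry other than $w(l,\theta_l)$ is smaller than the row maximum. So $\theta_l$ is the unique maximizer of row $l$, and $w$ exposes no other word. If $w$ does not expose $\theta$, the reward is $1+(y-2v(w))/D$. Call this the *reference reward*.

Fix the learner's random choices and run it on the reference reward, for at most $q$ calls. This run exposes at most $q$ words. For every other $\theta$, induction on the calls shows that the run in $M_\theta$ is identical. All these words therefore lead to the same output $\hat\pi$.

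Let $j$ be the phase of $c$. By Lemma 2,

$$V^{\hat\pi}(c)\le\sum_a\hat\pi(a|c)\,Q^*(c,a)=V^*(c)-\Delta_0\big(1-\hat\pi(\theta_j|c)\big).$$

Success thus requires $\hat\pi(\theta_j|c)>1/2$, which holds for at most one value of $\theta_j$. The learner succeeds on at most $k^{m-1}+q$ words. Averaging over its random choices concludes the proof. □

A simpler version of the construction works in Euclidean spaces of large dimension, at the price of a factor $2$ in the stretch. Drop the level, take $\lambda=1$, restrict tables to entries in $\{0,1\}$, and use the reward $1-\min\{u_\theta,v\}$. Represent $(j,w)$ by $\sqrt{1/2}\,e_{j,w}+\sqrt{3/2}\,e_j$, where the vectors $e_{j,w}$ and $e_j$ are orthonormal. Distinct states are then at distance $1$ within a phase and $2$ across phases. With actions at distance $2$, the MDP is $(1,1)$-LC.

The argument of Lemma 2 shows that following $\theta$ is optimal, now with ties in some states, and that every other action loses $\gamma^mH$ at $(j,0)$. The $m$ unit balls around these states form a valid cover of stretch $2\gamma^{-m}$. The proof of Theorem 1 then applies with $\Delta_0=\gamma^mH$.

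## 4 Duels Between Policies

We now turn to the converse, for arbitrary stochastic MDPs and balls of unequal radii. Fix a cover and put $\eta_i=\min\{L_QR_i,H\}$. For all $s\in B_i$ and $a\in A$,

$$|Q^*(s,a)-Q^*(c_i,a)|\le\eta_i,\qquad|V^*(s)-V^*(c_i)|\le\eta_i .\tag{3}$$

Aggregation methods move the state to a centre at every step, and so pay the error $\eta_i$ about $H$ times. We shall compare two policies at a time, and move the state only where they disagree. If one of them is optimal, each such move is followed by a mistake of the other. The influence radius is exactly the radius at which this mistake pays for the move.

Fix integers $m,T\ge1$ and two ball policies $\pi,\pi'$. Call ball $i$ *disputed* if $\pi(c_i)\ne\pi'(c_i)$. The *run of $\pi$ against $\pi'$ from $i_0$* starts in $s_0=c_{i_0}$, and time $0$ counts as a reset. At each time $t<T$, it plays $a_t=\pi(s_t)$ and draws $\tilde s_{t+1}\sim p(\cdot|s_t,a_t)$. Let $i=i(\tilde s_{t+1})$.

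- If ball $i$ is disputed, $t+1<T$, and time $t+1$ is at least $m$ steps after the last reset, the run *resets*. It sets $s_{t+1}=c_i$ and receives the bonus $b_{t+1}=\eta_i$.
- Otherwise $s_{t+1}=\tilde s_{t+1}$ and $b_{t+1}=0$.

With $b_0=0$, the score of the run is $\sum_{t<T}\gamma^t(r(s_t,a_t)+b_t)$, which lies in $[0,2H^2]$. Write $X_{i_0}(\pi|\pi')$ for its expectation, and define the outcome of the *duel* by

$$G_{i_0}(\pi,\pi')=X_{i_0}(\pi|\pi')-X_{i_0}(\pi'|\pi).$$

This quantity is antisymmetric in $(\pi,\pi')$. The next lemma bounds it for $\pi^\circ$.

**Lemma 4** (Outcome of a duel)**.**

*(a) Suppose that the cover is valid and has stretch at most $\kappa$, where $1\le\kappa\le\gamma^{-(m-1)}$. Let $\pi\ne\pi^\circ$ be a ball policy, and let $i_0$ maximize $\eta_i$ among the balls disputed by $\pi^\circ$ and $\pi$. Then*

$$G_{i_0}(\pi^\circ,\pi)\ge(1-\gamma)\Delta(c_{i_0})-\gamma^TH .$$

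*(b) Suppose instead that $m=1$ and that $2L_QR_i\le\Delta(c_i)+\xi$ for all $i$, where $\xi\ge0$. Then, for every ball policy $\pi$ and every $i_0$,*

$$G_{i_0}(\pi^\circ,\pi)\ge g\big(c_{i_0},\pi(c_{i_0})\big)-2H\xi-\gamma^TH .$$

*Proof.* By Equation 1,

$$r(s_t,a_t)=V^*(s_t)-g(s_t,a_t)-\gamma\,\mathbb E\big[V^*(\tilde s_{t+1})\mid s_t,a_t\big].$$

Multiplying by $\gamma^t$ and summing shows that the expected score of either run is

$$V^*(c_{i_0})-\mathbb E\sum_{0\le t<T}\gamma^tg(s_t,a_t)+\mathbb E\sum_{1\le t<T}\gamma^t\zeta_t-\gamma^T\,\mathbb E\,V^*(\tilde s_T),\tag{4}$$

where $\zeta_t=b_t+V^*(s_t)-V^*(\tilde s_t)$. Outside resets, $\zeta_t=0$. At a reset to $c_i$, Equation 3 gives $0\le\zeta_t\le2\eta_i$. In the run of $\pi$ against $\pi^\circ$, the action played after such a reset differs from $a^*(c_i)$. So in that run

$$\zeta_t-g(s_t,a_t)\le2\eta_i-\Delta(c_i)\tag{5}$$

at a reset to $c_i$ at time $t\ge1$, and $\zeta_t-g(s_t,a_t)\le0$ at all other times $t\ge1$.

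(a) By validity, $g$ vanishes along the run of $\pi^\circ$. Equation 4 gives $X_{i_0}(\pi^\circ|\pi)\ge V^*(c_{i_0})-\gamma^TH$.

The stretch bound gives $2\eta_i\le\kappa\Delta(c_i)$ for all $i$. For a disputed ball $i$, the right-hand side of Equation 5 is therefore at most

$$2\eta_i(1-1/\kappa)\le2\eta_{i_0}(1-1/\kappa)\le(\kappa-1)\Delta(c_{i_0}).$$

The run of $\pi$ loses at least $\Delta(c_{i_0})$ at time $0$, and its $n$-th later reset occurs no earlier than time $nm$. Hence

$$\begin{aligned}X_{i_0}(\pi|\pi^\circ)&\le V^*(c_{i_0})-\Delta(c_{i_0})\Big(1-\frac{(\kappa-1)\gamma^m}{1-\gamma^m}\Big)\\&=V^*(c_{i_0})-\Delta(c_{i_0})\,\frac{1-\kappa\gamma^m}{1-\gamma^m}.\end{aligned}$$

Since $\kappa\gamma^m\le\gamma$, the last fraction is at least $1-\gamma$.

(b) For $s\in B_i$ and $a\ne a^*(c_i)$, Equation 3 gives

$$Q^*(s,a)-Q^*(s,a^*(c_i))\le2\eta_i-\Delta(c_i)\le\xi .$$

So $g(s,\pi^\circ(s))\le\xi$ in every state, and $X_{i_0}(\pi^\circ|\pi)\ge V^*(c_{i_0})-H\xi-\gamma^TH$. Equations 4 and 5 give $X_{i_0}(\pi|\pi^\circ)\le V^*(c_{i_0})-g(c_{i_0},\pi(c_{i_0}))+H\xi$. Subtracting proves the claim. □

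There are too many policies to simulate their duels one at a time. The purpose of the resets is that the rollouts of one policy then serve all its opponents.

**Lemma 5** (Sharing rollouts)**.** *Given a ball policy $\pi$, at most $Nk^mT^2$ calls suffice to compute, simultaneously for all ball policies $\pi'$ and all $i_0$, an unbiased estimate of $G_{i_0}(\pi',\pi)$ with values in $[-2H^2,2H^2]$.*

*Proof.* For every ball $i$ and time $0\le t<T$, sample an independent tree of depth $T$ with root $c_i$. A node of depth less than $\min\{m,T\}$ has one child for each action. A node $s$ of depth in $[m,T)$ has one child, for the action $\pi(s)$. Each edge is one call. Each level has at most $k^m$ nodes, which gives the stated cost.

Fix $\pi'$ and either run of the duel. We read this run from the trees, moving to the root of tree $(i,t)$ upon a reset to $c_i$ at time $t$. The required edge always exists. Indeed, at depth less than $m$ all actions are present. At depth $m$ or more, the run continues in the same tree only if the current state is assigned to an undisputed ball, where $\pi'$ agrees with $\pi$.

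A run never reads an edge twice. Given the edges it has already read, the next one is a fresh draw from the appropriate transition law. The run thus has the distribution defined above, and the difference of the two scores is the desired estimate. □

## 5 Localized Self-Play

It remains to find the winner of the duels. Let $\iota(\pi,\pi')$ be a rule that chooses the starting ball and is symmetric in its arguments. Then $G(\pi,\pi')=G_{\iota(\pi,\pi')}(\pi,\pi')$ is antisymmetric. Algorithm 1 applies exponential weights to this game. As in LPI, each round evaluates a single ball policy by rollouts from the centres.

> **Algorithm 1: Localized self-play**
>
> **Input:** cover, integers $m$ and $T$, rule $\iota$, accuracy $\beta$, confidence $\delta$
>
> Set $B=2H^2$, $\Lambda=\ln(2k^N/\delta)$, $n=\lceil8B^2\Lambda/\beta^2\rceil$ and $\alpha=\sqrt{2\Lambda/n}\,/B$. Give weight $1$ to every ball policy.
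>
> **for** $\ell=1,\dots,n$ **do**
> 1. Draw a ball policy $\pi_\ell$ with probability proportional to its weight.
> 2. Use Lemma 5 to obtain estimates $\hat G_\ell(\pi')$ of $G(\pi',\pi_\ell)$ for all $\pi'$.
> 3. Multiply the weight of each $\pi'$ by $\exp(\alpha\hat G_\ell(\pi'))$.
>
> **return** $\pi_1,\dots,\pi_n$

**Lemma 6** (Guarantee of self-play)**.** *With probability at least $1-\delta$, Algorithm 1 satisfies $\frac1n\sum_{\ell}G(\pi^\circ,\pi_\ell)\le\beta$.*

*Proof.* Let $W_\ell$ be the total weight after round $\ell$, and condition on the earlier rounds. The expectation of $W_\ell/W_{\ell-1}$ is that of $\exp(\alpha\hat G_\ell(\pi'))$, where $\pi'$ is an independent copy of $\pi_\ell$. By antisymmetry, $\hat G_\ell(\pi')$ has mean zero. It lies in $[-B,B]$, so Hoeffding's lemma gives

$$\mathbb E\,W_n\le k^N e^{n\alpha^2B^2/2}.$$

The final weight of $\pi^\circ$ is at most $W_n$. By Markov's inequality, with probability at least $1-\delta/2$,

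$$\sum_\ell\hat G_\ell(\pi^\circ)\le\frac\Lambda\alpha+\frac{n\alpha B^2}2=B\sqrt{2n\Lambda}.$$

Given the earlier rounds and $\pi_\ell$, the difference $G(\pi^\circ,\pi_\ell)-\hat G_\ell(\pi^\circ)$ has mean zero and lies in an interval of length $2B$. By the Azuma–Hoeffding inequality, these differences sum to at most $B\sqrt{2n\Lambda}$ with probability at least $1-\delta/2$. On both events, the average is at most $2B\sqrt{2\Lambda/n}\le\beta$. □

**Theorem 2** (Learning from a stretched cover)**.** *Suppose that each $Q^*(\cdot,a)$ is $L_Q$-Lipschitz. The learner is given $L_Q$, numbers $\kappa\ge1$ and $\Delta>0$, and a valid cover by $N$ balls, of stretch at most $\kappa$, with $\Delta(c_i)\ge\Delta$ for all $i$. Then it can find an optimal policy with probability at least $1-\delta$ using*

$$\tilde O\Big(\frac{N^2H^8}{\Delta^2}\Big)\cdot k^{\,1+\lceil\ln\kappa/\ln(1/\gamma)\rceil}$$

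*calls. For $\kappa=1$, validity is automatic and the cost is $\tilde O(kN^2H^8/\Delta^2)$.*

*Proof.* Run Algorithm 1 with

$$m=1+\Big\lceil\frac{\ln\kappa}{\ln(1/\gamma)}\Big\rceil,\qquad\beta=\frac\Delta{4H},\qquad T=\Big\lceil H\ln\frac{4H^2}\Delta\Big\rceil,$$

so that $\kappa\le\gamma^{-(m-1)}$ and $\gamma^TH\le\beta$. Let $\iota$ choose the disputed ball with the largest $\eta_i$, breaking ties by index, and ball $1$ if none is disputed.

By Lemma 4(a), $G(\pi^\circ,\pi)\ge3\beta$ for every $\pi\ne\pi^\circ$, while $G(\pi^\circ,\pi^\circ)=0$. On the event of Lemma 6, at most a third of the $\pi_\ell$ differ from $\pi^\circ$. We return the most frequent one. The cost is $nNk^mT^2$, with $n=\tilde O(NH^6/\Delta^2)$ and $T=\tilde O(H)$. □

Theorems 1 and 2 together locate the threshold and give the rate of growth beyond it.

**Corollary 1** (The influence radius is the threshold)**.** *Fix $k\ge2$ and $\kappa\ge1$. Consider all $(1,1)$-LC MDPs with $k$ actions, given together with a valid cover of stretch at most $\kappa$ by at most $H^5$ balls, whose centres have domination values of at least $H^{-2}$. Let $C$ be the least number of calls with which a learner finds an optimal policy with probability $3/4$ on every such instance. As $\gamma\to1$,*

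$$\Omega\big(k^{H\ln\kappa}\big)\le C\le H^{O(1)}\,k^{H\ln\kappa}.$$

*Thus $C$ is polynomial in $H$ for $\kappa=1$, and exponential in $H$ for every $\kappa>1$.*

*Proof.* Let $h=\ln\kappa/\ln(1/\gamma)$. Since $H-1\le1/\ln(1/\gamma)\le H$, we have $k^h=\Theta(k^{H\ln\kappa})$. The upper bound follows from Theorem 2. The lower bound is trivial for $\kappa=1$. For $\kappa>1$, apply Theorem 1 with $m=\lfloor h\rfloor-1=\Theta(H)$. By Lemma 3, the stretch is at most $\kappa$, the cover has $O(H^4)$ balls, and $\Delta_0=\Omega(1/H)$. These instances belong to the class for large $H$, so $C\ge k^m/4$. □

In a connected state space, influence radii vanish along decision boundaries, and a finite cover of stretch $1$ need not exist. A small additive allowance on the radii removes this obstacle in every compact state space.

**Theorem 3** (Learning near decision boundaries)**.** *Suppose that each $Q^*(\cdot,a)$ is $L_Q$-Lipschitz, and let $0<\epsilon\le H$. The learner is given $L_Q$ and a cover, not necessarily valid, by $N$ balls with*

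$$R_i\le\rho(c_i)+\frac{\epsilon}{14H^2L_Q}.$$

*Then $\tilde O(kN^3H^8/\epsilon^2)$ calls suffice to find, with probability at least $1-\delta$, a stochastic policy $\hat\pi$ with $V^{\hat\pi}\ge V^*-\epsilon$ in every state.*

*Proof.* The hypothesis of Lemma 4(b) holds with $\xi=\epsilon/(7H^2)$. For each $i$, run Algorithm 1 with $\iota\equiv i$, $m=1$, $\beta=H\xi/2$, $T=\lceil H\ln(2/\xi)\rceil$ and confidence $\delta/N$. Let $\nu_i$ be the empirical distribution of the actions $\pi_\ell(c_i)$ in that execution. By Lemmas 4(b) and 6, with probability at least $1-\delta$,

$$\sum_a\nu_i(a)\,g(c_i,a)\le\beta+2H\xi+\gamma^TH\le3H\xi\quad\text{for all }i.$$

For $s\in B_i$ and any action $a$, we claim that $g(s,a)\le2g(c_i,a)+\xi$. For $a=a^*(c_i)$, this was shown in the proof of Lemma 4(b). For other actions, $\Delta(c_i)\le g(c_i,a)$, and Equation 3 gives

$$g(s,a)\le g(c_i,a)+2\eta_i\le g(c_i,a)+\Delta(c_i)+\xi\le2g(c_i,a)+\xi .$$

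The policy $\hat\pi(\cdot|s)=\nu_{i(s)}$ therefore has an expected one-step loss of at most $7H\xi$ in every state. Summing over time gives $V^*-V^{\hat\pi}\le7H^2\xi=\epsilon$. Each of the $N$ executions has $\tilde O(NH^6/\epsilon^2)$ rounds of $\tilde O(NkH^2)$ calls. □

## 6 Related work

The influence radius, and the proposal to enlarge it from experience, are due to Rachelson and Lagoudakis (2010). A similar radius appears in Dimitrakakis and Lagoudakis (2008), who assume Hölder continuity of the $Q$-function of every policy and bound the cost of one improvement step. Our upper bounds concern the optimal policy and require smoothness of $Q^*$ only.

A first line of work treats the balls as aggregate states. If $V^*$ varies by $\eta$ within each cell, value iteration on representative states has an error of order $H\eta$ (Tsitsiklis and Van Roy 1996). That bound separates the actions at the centres when all radii are of order $(1-\gamma)\min_i\rho(c_i)$. Later guarantees for approximate aggregation also contain a loss proportional to $\eta$ and growing with the horizon (Abel, Hershkowitz and Littman 2016; Dong, Van Roy and Zhou 2019). Methods for metric state spaces refine their covers according to the desired accuracy (Kakade, Kearns and Langford 2003; Pazis and Parr 2013; Touati, Ali Taïga and Bellemare 2020). Theorem 2 removes the factor $1-\gamma$ from the admissible radius and lets each ball use its own domination value. Its proof uses the metric only through Equation 3, so it applies to any aggregation with known bounds $\eta_i\le\Delta(c_i)/2$.

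A second line of work relates approximation error to the action gap. The closest result is that of Du, Lee, Mahajan and Wang (2020). For deterministic episodic systems, they show that an error of the order of the smallest gap, divided by the square root of the eluder dimension, can be tolerated, and that this is tight up to logarithmic factors. Their function classes are more general than ours, but their recursion relies on deterministic transitions and a last stage. For balls, we allow stochastic transitions, discounting and unequal gaps, and we obtain both the exact constant and the exponential rate beyond it. We know of no earlier result that gives either. Exponential lower bounds under realizability of the optimal policy are known for richer policy classes (Du, Kakade, Wang and Yang 2020; Krishnamurthy, Li and Sekhari 2025). They do not relate hardness to a Lipschitz model or to the size of the balls.

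Several of our tools are borrowed. The counting step in Theorem 1 is the usual hidden-path argument, as in Du, Kakade, Wang and Yang (2020). The trees of Lemma 5 adapt those of Kearns, Mansour and Ng (2000). Lipschitz bonuses are standard in optimistic exploration (Pazis and Parr 2013). Lookahead has been used to offset approximation error (Winnicki et al. 2021), and rollouts through selected states have been used to skip them (Weisz, György and Szepesvári 2023). Tests tailored to a pair of candidates appear in Xie and Jiang (2021). Lemma 6 is a version of the multiplicative-weights method of Freund and Schapire (1999), and finding an unbeaten candidate by sampling opponents recalls Cai (2007). The new elements are the cover of Section 3 and the rule of resetting only in disputed balls, which together produce the matching constants.

## 7 Conclusion and Future Work

The influence radius was introduced as a sufficient condition for an action to remain optimal. We have shown that it also marks the limit of what a learner with a simulator and a given cover can exploit. Up to that radius, polynomially many calls suffice. Enlarging it by a fixed factor $\kappa>1$ costs $k^{H\ln\kappa}$ calls in the worst case, up to polynomial factors, even though the dominating action stays constant on every ball. Correctness of the enlarged balls, which is what cross-validation examines, therefore does not guarantee that their actions can be learned efficiently.

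Three questions remain open. First, Algorithm 1 maintains $k^N$ weights, and we do not know whether polynomial running time is possible at stretch $1$. Second, our upper bounds take the cover as an input. If all domination values are at least a known $\Delta>0$, any finite net of radius $\Delta/(2L_Q)$ will do, but we have not shown how to discover an economical cover with unequal radii. Third, the exact constant was obtained with the sup norm. For Euclidean balls in unrestricted dimension, our results only place the critical stretch between $1$ and $2$.

## References

[1] Abel, D.; Hershkowitz, D. E.; and Littman, M. L. 2016. Near optimal behavior via approximate state abstraction. In *International Conference on Machine Learning*.

[2] Cai, J.-Y. 2007. $\mathrm{S}_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. *Journal of Computer and System Sciences* 73(1):25–35.

[3] Dimitrakakis, C., and Lagoudakis, M. G. 2008. Algorithms and bounds for rollout sampling approximate policy iteration. arXiv:0805.2015.

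[4] Dong, S.; Van Roy, B.; and Zhou, Z. 2019. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

[5] Du, S. S.; Kakade, S. M.; Wang, R.; and Yang, L. F. 2020. Is a good representation sufficient for sample efficient reinforcement learning? In *International Conference on Learning Representations*.

[6] Du, S. S.; Lee, J. D.; Mahajan, G.; and Wang, R. 2020. Agnostic Q-learning with function approximation in deterministic systems: Tight bounds on approximation error and sample complexity. arXiv:2002.07125.

[7] Freund, Y., and Schapire, R. E. 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29:79–103.

[8] Hinderer, K. 2005. Lipschitz continuity of value functions in Markovian decision processes. *Mathematical Methods of Operations Research* 62:3–22.

[9] Kakade, S.; Kearns, M.; and Langford, J. 2003. Exploration in metric state spaces. In *International Conference on Machine Learning*.

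[10] Kearns, M.; Mansour, Y.; and Ng, A. Y. 2000. Approximate planning in large POMDPs via reusable trajectories. In *Advances in Neural Information Processing Systems 12*.

[11] Krishnamurthy, A.; Li, G.; and Sekhari, A. 2025. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.

[12] Pazis, J., and Parr, R. 2013. PAC optimal exploration in continuous space Markov decision processes. In *AAAI Conference on Artificial Intelligence*.

[13] Rachelson, E., and Lagoudakis, M. G. 2010. On the locality of action domination in sequential decision making. In *International Symposium on Artificial Intelligence and Mathematics*.

[14] Touati, A.; Ali Taïga, A.; and Bellemare, M. G. 2020. Zooming for efficient model-free reinforcement learning in metric spaces. arXiv:2003.04069.

[15] Tsitsiklis, J. N., and Van Roy, B. 1996. Feature-based methods for large scale dynamic programming. *Machine Learning* 22:59–94.

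[16] Weisz, G.; György, A.; and Szepesvári, C. 2023. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. In *Advances in Neural Information Processing Systems*.

[17] Winnicki, A.; Lubars, J.; Livesay, M.; and Srikant, R. 2021. The role of lookahead and approximate policy evaluation in reinforcement learning with linear value function approximation. arXiv:2109.13419.

[18] Xie, T., and Jiang, N. 2021. Batch value-function approximation with only realizability. In *International Conference on Machine Learning*.
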